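# A DIMENSION THRESHOLD FOR STEP-SIZE ACCELERATION OF GD UNDER RANDOM LINEAR PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On $L$-smooth, $\mu$-strongly convex functions with $\kappa=L/\mu$, gradient descent with a predefined deterministic schedule needs order $\kappa^{\nu}\log(1/\varepsilon)$ steps in the worst case, where $\nu=\log_{1+\sqrt2}2\approx0.786$. On quadratics, order $\sqrt\kappa\log(1/\varepsilon)$ steps suffice. We determine which rate applies after a random linear term is added to the objective. We consider steps in $[1/(BL),(1-1/B)/\mu]$ for a large constant $B$, fix a large $\kappa$, and let $\varepsilon\to0$. The answer changes at dimension $d\asymp\log\log(1/\varepsilon)$, with constants depending on $\kappa$ and $B$. Below this threshold, one schedule nearly attains the Chebyshev complexity $\frac14\sqrt\kappa\log(1/\varepsilon)$ on every function, with high probability over a uniform perturbation of any fixed size. Above it, every such schedule needs $\kappa^{\nu-o(1)}\log(1/\varepsilon)$ steps on some function, under any perturbation distribution of size at most $L$ times the initial distance. The lower bound plants a hard trajectory around almost all possible minimizers of one convex function.

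## 1 INTRODUCTION

Does the limit of step-size acceleration survive a small random change of the problem? Gradient descent (GD) with the Silver schedule reaches relative squared distance $\varepsilon$ in $O(\kappa^\nu\log(1/\varepsilon))$ steps (Altschuler & Parrilo, 2025). Anonymous (2026) proved this optimal up to a polylogarithmic factor in $\kappa$, and Jeong & Hong (2026) proved it optimal up to a constant. These results separate general objectives from quadratics, on which Chebyshev steps need only $O(\sqrt\kappa\log(1/\varepsilon))$ iterations (Young, 1953).

There is reason to suspect that this separation is fragile. To obtain the factor $\log(1/\varepsilon)$, the hard function of Anonymous (2026) places non-quadratic pieces at ever smaller distances from its minimizer. A linear perturbation of fixed size moves the minimizer far from most of them, relative to their scale. Moreover, for any fixed strongly convex smooth function, almost every linear perturbation moves the minimizer to a point of twice differentiability, where Chebyshev steps work locally.

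That observation gives no bound that is uniform over functions. We therefore study *smoothed complexity* (Spielman & Teng, 2004): the schedule is fixed first, an adversary then chooses the function, and the perturbation is drawn last.

### 1.1 Problem Setup

We normalize $L=1$ and $\mu=1/\kappa$. Let $\mathcal F_{\mu,1}(\mathbb R^d)$ be the class of $\mu$-strongly convex, 1-smooth functions. For $f$ in this class and $\xi\in\mathbb R^d$, let $x^\star_\xi$ minimize $f-\langle\xi,\cdot\rangle$. GD on the perturbed function is

$$x_t=x_{t-1}-\eta_t\big(\nabla f(x_{t-1})-\xi\big),\qquad t=1,\dots,N.$$

The vector $\xi$ is drawn once and stays fixed during the run. Schedules are deterministic. For $B\ge2$, we call a schedule **$B$-regular** if

$$1/B\le\eta_t\le(1-1/B)\,\kappa\qquad\text{for all }t.$$

The periodic Silver schedule in Anonymous (2026, Thm. 1.3) has steps in $[\sqrt2,\,1+(\kappa+1)/(1+\sqrt2)]$, so it is 2-regular for $\kappa\ge17$.

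Let $\xi$ be uniform on the ball of radius $\sigma\in(0,1]$. The *smoothed complexity* $T_B(\kappa,\varepsilon,d,\sigma)$ is the least $N$ for which some $B$-regular schedule satisfies

$$\Pr\big[\|x_N-x^\star_\xi\|^2\le\varepsilon\|x_0-x_\xi^\star\|^2\big]\ge\tfrac12$$

for all $f\in\mathcal F_{\mu,1}(\mathbb R^d)$ and all $x_0$ with $\|x_0-x_0^\star\|\le1$.

Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Every schedule has $|\prod_t(1-\eta_t\lambda)|\ge q^N$ for some $\lambda\in[\mu,1]$, and a linear perturbation only translates a quadratic. Hence, in every dimension,

$$T_B\ \ge\ T_{\rm Cheb}:=\frac{\log(1/\varepsilon)}{2\log(1/q)}\approx\tfrac14\sqrt\kappa\log(1/\varepsilon).\tag{1.1}$$

### 1.2 Our Contributions

Our first theorem shows that the Silver exponent survives perturbation in a dimension that is only logarithmic in the number of steps.

**Theorem 1.1** (Smoothed lower bound). *Let $\delta\in(0,\frac14)$ and $B\ge2$. For every $\kappa\ge\kappa_0(\delta,B)$ there is $C=C(\kappa,\delta,B)$ with the following property. Take $N\ge\kappa$, $d\ge C\log N$, a $B$-regular schedule of length $N$, and any probability distribution of $\xi$ on the unit ball of $\mathbb R^d$. Then there are $f\in\mathcal F_{\mu,1}(\mathbb R^d)$ and $x_0$ with $\|x_0-x_0^\star\|=1$ such that, with probability at least $1-1/N$,*

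$$\|x_N-x^\star_\xi\|^2\ \ge\ \exp\!\big(-N\kappa^{\delta-\nu}\big)\,\|x_0-x^\star_\xi\|^2 .$$

Neither $f$ nor $x_0$ depends on the realized perturbation, which may be exponentially larger than the target error. Our second theorem shows that the order $\log N$ of the dimension cannot be lowered.

**Theorem 1.2** (Smoothed upper bound). *Let $\kappa\ge2$ and $\delta\in(0,1)$. There are $c=c(\kappa,\delta)>0$ and, for each $N$, a $(73/\delta^2)$-regular schedule depending only on $\kappa,\delta,N$, with the following property. Let $1\le d\le c\log N$, let $f\in\mathcal F_{\mu,1}(\mathbb R^d)$, and let $\xi$ be uniform on the ball of any radius $\sigma>0$. With probability at least $1-N^{-1/4}$, every $x_0$ with $\|x_0-x_\xi^\star\|\le\sigma e^{\sqrt N}$ satisfies*

$$\|x_N-x^\star_\xi\|\le q^{(1-\delta)N}\|x_0-x^\star_\xi\|.$$

This theorem assumes neither separability nor continuity of the Hessian. Together, the two theorems locate the threshold.

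**Corollary 1.3** (Dimension threshold). *Fix $\delta\in(0,\frac14)$, $B\ge73/\delta^2$, a sufficiently large $\kappa$, and $\sigma\in(0,1]$. There are $c,C>0$, depending on $\kappa,\delta,B$, such that for all sufficiently small $\varepsilon$:*

- *If $d\le c\log\log(1/\varepsilon)$, then $T_{\rm Cheb}\le T_B\le\lceil T_{\rm Cheb}/(1-\delta)\rceil$.*
- *If $d\ge C\log\log(1/\varepsilon)$, then $\kappa^{\nu-\delta}\log(1/\varepsilon)\le T_B\le O(\kappa^\nu\log(1/\varepsilon))$.*

*Proof.* The first claim follows from (1.1) and Thm. 1.2. For the second, a successful length $N<\kappa^{\nu-\delta}\log(1/\varepsilon)$ would satisfy $N\ge\kappa$ by (1.1) and $\log N\le2\log\log(1/\varepsilon)$, contradicting Thm. 1.1. The periodic Silver schedule gives the upper bound. □

### 1.3 Related Work

Checkpoint lower bounds were introduced by Ma & Chen (2026) and Jung et al. (2026). Ye & Liu (2026) reached the Silver exponent by bending the trajectory between checkpoints. Liu & Ye (2026), Anonymous (2026), and Jeong & Hong (2026) treat strong convexity. All of these results concern an unperturbed function.

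Section 3 builds on this work in three places. Lem. 3.1 is the extremal argument of Jung et al. and of Ye & Liu, with general weights. Lem. 3.2 adapts the bent transfers of Ye & Liu and of Anonymous so that they switch off after use. Counting steps above a maximizing threshold, and using a quadratic when there are few, follows Jeong & Hong. The planting construction of Section 4 is, to our knowledge, new. Its random cosines resemble the features of Rahimi & Recht (2007).

Generic second-order regularity goes back to Alexandrov (1939); see Drusvyatskiy & Lewis (2011) for generic linear perturbations in optimization. Lem. 2.4 is a standard type of quantitative differentiation estimate (Dorronsoro, 1985). We prove it in order to track the dimension.

Randomizing the *schedule* is a different model. It gives full acceleration on separable functions (Altschuler & Parrilo, 2024) and an improvement on the Silver exponent in general (arXiv:2612.38130; arXiv:2612.42935).

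## 2 PROOFS OF MAIN RESULTS

We derive both theorems from three lemmas, which are proved in Sections 3 and 4 and Appendix A.

### 2.1 Proof of Theorem 1.1: Smoothed Lower Bound

Fix a $B$-regular schedule and assume $\kappa\ge48B$. Set

$$\lambda=(1+1/B)\mu,\qquad p_t=1-\lambda\eta_t\in[B^{-2},\,1-\kappa^{-2}],\qquad P_t=p_1\cdots p_t,\qquad\gamma=\kappa^{-4}/24 .$$

We first build one unperturbed trajectory in a high-dimensional space. Its points must be well separated, and each coordinate must matter only for a bounded time.

**Definition 2.1** (Blueprint). A *$C$-blueprint* consists of a finite index set $\mathcal K\ni0$, birth times $\tau_k\in\{0,\dots,N\}$, vectors $y_t,w_t\in\mathbb R^{\mathcal K}$ and amplitudes $D_t\ge P_t$ for $0\le t\le N$, and a convex $\frac12$-smooth function $\Phi\ge0$ with $\Phi(0)=0$. They must satisfy three conditions.

- **(B1) Dynamics.** We have $y_0=e_0$, $w_0=0$, $D_0=1$, $\tau_0=0$, and $y_t=p_ty_{t-1}-\eta_tw_{t-1}$.
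- **(B2) Separation.** We have $\|y_t\|\ge D_t$ and $\|w_t-\nabla\Phi(y_t)\|\le\gamma D_t$. For $s\ne t$, we have $\|y_s-y_t\|\ge\kappa^{-2}\max\{D_s,D_t\}$.
- **(B3) Locality.** At most $C$ indices share a birth time, and $D_{t-1}\le CD_t$. The entry $w_t^{(k)}$ vanishes unless $k\neq0$ and $\tau_k\le t\le\tau_k+C$. The entry $y_t^{(k)}$ vanishes for $t<\tau_k$. For $t\ge\tau_k$,
$$|y_t^{(k)}|+|w_t^{(k)}|\le Ce^{-(t-\tau_k)/C}\min\{D_t,D_{\tau_k}\}.$$

**Lemma 2.2** (Dichotomy). *For $\kappa\ge\kappa_0(\delta,B)$ there is $C=C(\kappa,\delta,B)$ such that every $B$-regular schedule either has $P_N^2\ge\exp(-N\kappa^{\delta-\nu})$ or admits a $C$-blueprint with $D_N\ge\kappa^{-8}$.*

**Lemma 2.3** (Planting). *There is $C'=C'(\kappa,C)$ such that the following holds. Take a $C$-blueprint of length $N\ge2$, a dimension $d\ge C'\log N$, and a distribution of $\xi$ on the unit ball. Then there are $f\in\mathcal F_{\mu,1}(\mathbb R^d)$ minimized at $0$ and a unit vector $x_0$ such that $\|x_N-x_\xi^\star\|^2\ge D_N^2/2$ with probability at least $1-1/N$.*

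*Proof of Thm. 1.1.* In the first case of Lem. 2.2, take $f=\frac\lambda2\|\cdot\|^2$. In the second, apply Lem. 2.3. Since $\|x_0-x_\xi^\star\|\le1+\kappa$, the squared distance ratio is at least $\kappa^{-19}$. This exceeds $\exp(-N\kappa^{\delta-\nu})$ when $N\ge\kappa$ and $\kappa$ is large. □

### 2.2 Proof of Theorem 1.2: Smoothed Upper Bound

Fix $\theta\in(0,1)$ and put $r_j=2^{-j}\kappa\sigma$ for $j\ge0$. Call $j$ *good at $x$* if some symmetric matrix $H$ with spectrum in $[\mu,1]$ satisfies

$$\|\nabla f(x+h)-\nabla f(x)-Hh\|\le\theta r_j\qquad\text{whenever }\|h\|\le r_j .$$

Otherwise call $j$ *bad*.

**Lemma 2.4** (Few bad scales). *For $\xi$ uniform on the ball of radius $\sigma$, the expected number of bad indices at $x_\xi^\star$ is at most $1728\,d^3\theta^{-2}(27\kappa/\theta)^d$.*

Bad scales can occur at any depth, so an initial phase of safe steps is not enough. We insert safe steps throughout the run.

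*Proof of Thm. 1.2.* **Step 1: Chebyshev blocks.** Let $m=\lceil2\log4/(\delta\log(1/q))\rceil\le3\sqrt\kappa/\delta$. A *block* consists of the steps $1/\lambda_1,\dots,1/\lambda_m$, where

$$\lambda_i=\mu+(1-\mu)\sin^2\frac{(2i-1)\pi}{4m}\in\big[(1+\delta^2/72)\mu,\ 1\big].$$

These steps and the unit step are $(73/\delta^2)$-regular. The polynomial $\prod_i(1-z/\lambda_i)$ has modulus at most $2q^m$ on $[\mu,1]$.

A step of size at most $\kappa$ multiplies the distance to $x_\xi^\star$ by at most $\kappa$. A unit step multiplies it by at most $1-\mu$.

Take $\theta=q^m/(m\kappa^{2m})$. Suppose a block starts at a distance $R\in(r_j/(2\kappa^m),\,r_j/\kappa^m]$ with $j$ good. Its iterates stay within $r_j$ of $x_\xi^\star$. Comparison with the linear iteration for $H$ bounds the final distance by

$$2q^mR+m\kappa^m\theta r_j\le4q^mR\le q^{(1-\delta/2)m}R .$$

**Step 2: the schedule.** Put $F=N^{1/3}(m\log\kappa+\log2)$. Begin with $\lceil N^{2/3}\rceil$ unit steps. Then run as many *epochs* as fit, each consisting of $\lfloor\sqrt N\rfloor$ blocks followed by $\lceil\kappa(2F+1)\rceil$ unit steps. Fill the remainder with unit steps.

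For small $c$, the condition $1\le d\le c\log N$ forces $N$ to be large and makes the bound of Lem. 2.4 at most $N^{1/12}$. By Markov's inequality, with probability at least $1-N^{-1/4}$ there are at most $N^{1/3}$ bad indices. We work on this event.

**Step 3: setbacks are bounded.** Define the *depth* of $x$ as $-\log\|x-x_\xi^\star\|$, and record it only between blocks or unit steps. Let $z_*=-\log(r_0/\kappa^m)$ and $I_j=z_*+[j\log2,(j+1)\log2)$. At depths of at least $z_*$, the depth can decrease only in a block that starts in a bad $I_j$, and then by at most $m\log\kappa$.

Extend each bad $I_j$ downward by $m\log\kappa$. The extended intervals have total length at most $F$, and they contain every level crossed downward by such a block. Therefore, once the depth equals some $z>z_*+F$, it never falls below $z-F$.

The initial depth is at least $-\log\sigma-\sqrt N$. The opening unit steps raise it above $z_*+2F$. It then stays above $z_*+F$, so the preceding statement applies at all later times.

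**Step 4: each bad scale spoils at most one epoch.** Every epoch increases the depth, because its blocks lose at most $F$ and its unit steps gain at least $2F+1$.

Suppose a block starts at a depth $z$ in a bad $I_j$. Its epoch ends at depth at least $z+F+1$, and all later depths are at least $z+1$. Thus no later epoch visits $I_j$.

In all but $N^{1/3}$ epochs, every block therefore contracts as in Step 1. These blocks contain $N-O_{\kappa,\delta}(N^{5/6})$ steps, which proves the theorem. □

## 3 CHECKPOINT SELECTION AND CONSTRUCTION OF THE BLUEPRINT

If a schedule has many long steps, we use them to amplify a small new component of the iterate. The long steps that we select are *checkpoints*, and the steps between them form *gaps*. Throughout this section, $h_t=\eta_t/4$.

### 3.1 Checkpoint Selection

Fix $\beta\in(\frac12,\nu)$ and put $c_0=2^{2/\beta}-2^{1+1/\beta}>1$. We use the generalized Silver inequality (Anonymous, 2026, Lem. A.9):

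$$u^{1/\beta}+(1-u)^{1/\beta}+c_0\,[u(1-u)]^{1/\beta}\le1\qquad(0\le u\le1).\tag{3.1}$$

Consider a list $a_0,b_1,a_1,\dots,b_n,a_n$ with $a_i>0$ and $b_i\ge0$. Removing the entries $b_i$ with $i\in T$ leaves runs with sums $X_1,\dots,X_{|T|+1}$. Define

$$\mathrm{cost}(T)=\prod_jX_j\prod_{i\in T}\frac{c_0}{b_i}\in(0,\infty].$$

**Lemma 3.1.** *If $T$ has minimum cost, then $\mathrm{cost}(T)$ and every $X_j$ are at most $(\sum_ia_i^\beta)^{1/\beta}$.*

*Proof.* The empty set is optimal within each run of an optimal $T$. It therefore suffices to bound the minimum cost $M(b)$. We use induction on $n$; the case $n=0$ is immediate.

Inserting $i$ multiplies the cost by $c_0UV/(b_i(U+V+b_i))$, where $U,V$ are the sums on its two sides within its run. This factor strictly increases in $U$ and $V$. Hence log-cost is submodular, strictly so for disjoint nonempty sets. Consequently, minimizers are closed under intersection, and any two nonempty minimizers intersect.

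If $\varnothing$ is not a minimizer, all minimizers share an index $i$, and slightly decreasing $b_i$ increases $M$. Maximizing $M$ over the box below any given $b$ thus leads to a point where $\varnothing$ is optimal. Such points form a compact set, since there $b_i$ is at most $c_0$ times the sum of the preceding entries. So $M$ has a global maximizer at which $\varnothing$ is optimal.

At this maximizer some nonempty set is also optimal, since otherwise increasing $b_1$ would increase $M$. Let $T_0$ be the intersection of the nonempty minimizers. If $T_0$ contained distinct $i,j$, we could slightly increase $b_i+b_j$ while decreasing $b_ib_j$. This would increase every minimal cost, a contradiction.

Hence $T_0=\{i\}$, and $M=U+V+b_i=c_0UV/b_i$. Equivalently,

$$U/M+V/M+c_0UV/M^2=1.$$

By (3.1), this forces $M^\beta\le U^\beta+V^\beta$. The empty set is optimal on both sides of $i$, so induction finishes the proof. □

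### 3.2 An Amplifier That Switches Off

The feature we need beyond earlier constructions is part (b) below. Once the amplifier has finished, it never acts on the iterate again.

**Lemma 3.2** (Amplifier). *For every $c_0>1$ there is $c\in(0,1)$ such that the following holds for $A\ge A_0(c_0,B)$. Consider consecutive steps split into $k$ gaps, each followed by a checkpoint. In terms of the $h_t$, let the gap sums $s_i$ and checkpoint sizes $b_i$ satisfy*

$$A\le b_i\le A^{1+c},\qquad A+s_i\le\min\{A^{1+c},c\kappa\}.$$

*Then there is a convex $\frac12$-smooth $\varphi\ge0$ on $\mathbb R^{k+1}$ such that the iteration $z_t=p_tz_{t-1}-\eta_t\nabla\varphi(z_{t-1})$, started at $e_1$, ends at a point $z$ with these properties:*

- *(a) $z^{(k+1)}\ge\prod_ib_i/(c_0(A+s_i))$.*
- *(b) $\varphi(\theta z)=0$ for all $\theta\in[0,1]$.*
- *(c) Every earlier iterate satisfies $\|z_t-\theta z\|\ge\theta z^{(k+1)}/\kappa$ for all $\theta\in[0,1]$.*

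*Proof.* Choose $\vartheta\in(0,\frac14]$ with $1+7\vartheta\le c_0$, and put

$$\alpha=1+\vartheta,\qquad\chi=\frac{2\alpha^2}{\alpha^2+1}\in(1,2),\qquad c=\min\Big\{\frac\vartheta6,\frac{1-1/\chi}7\Big\},\qquad\zeta=A^{-2c}.$$

In this proof, $o(1)$ refers to $A\to\infty$.

**Step 1: solve one gap backward.** Let the gap be $h_1,\dots,h_m$, with sum $s$. Its total damping is $Q=\prod_jp_j\ge1-6s/\kappa\ge1-\vartheta$.

Let $\Pi$ be the projection onto the ellipse $E=\{g:g_1^2/\alpha^2+g_2^2\le1\}$. Put $\omega=\vartheta(A+s)$ and $o=(\omega,0)$. Let $r_m\in\partial E$ have positive coordinates with $r_m^{(1)}=\zeta r_m^{(2)}$. We seek points outside the interior of $E$ with

$$o+r_j=p_j(o+r_{j-1})-h_j\Pi(r_{j-1}).\tag{3.2}$$

For $\ell\ge0$ put $a_1=\alpha^2/(\alpha^2+\ell)$ and $a_2=1/(1+\ell)$. Whenever $(a_1r^{(1)},a_2r^{(2)})$ lies on $\partial E$, it equals $\Pi(r)$. Given $r_j$, let $r^+=r_j+(1-p_j)o$ and $m_i=p_j-h_ja_i$, so that $m_1\le m_2\le1$. On the interval of $\ell$ where $m_1>0$, set $r^{(i)}=r^{+(i)}/m_i$.

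The point $(a_1r^{(1)},a_2r^{(2)})$ tends to $0$ as $\ell\to\infty$. At the other end of the interval it is unbounded or lies outside the interior of $E$. It therefore lies on $\partial E$ for some $\ell$, and the corresponding $r$ solves (3.2) as $r_{j-1}$.

Going backward, both coordinates increase, and the ratio $r^{(1)}/r^{(2)}$ stays at least $\zeta$. Hence every $g_j=\Pi(r_j)$ satisfies $g_j^{(1)}\ge\zeta g_j^{(2)}>0$ and $1\le\|g_j\|\le\alpha$. Unrolling (3.2), the input length $I=\|o+r_0\|$ satisfies

$$\omega\le I\le\big(\omega+\alpha(1+s)\big)/Q\le(1+4\vartheta)(A+s).\tag{3.3}$$

**Step 2: the input is almost horizontal.** Consider $\Gamma=r^{(1)}/(r^{(2)})^\chi$. At $r_m$, and at any point with $\ell<1$, we have $r^{(2)}\le2$ and hence $\Gamma\ge\zeta/2$.

If $\ell\ge1$, then $a_1\ge\chi a_2$, and Bernoulli's inequality gives $m_1/p_j\le(m_2/p_j)^\chi$. Such a backward step multiplies $\Gamma$ by at least $m_2^\chi/m_1\ge p_j$. Thus $\Gamma\ge Q\zeta/2\ge\zeta/4$ at $r_0$.

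Write $u=(o+r_0)/I=(\cos\phi,\sin\phi)$ and $n=(\sin\phi,-\cos\phi)$. For large $A$, our choice of $c$ gives

$$\sin\phi\le(4I/\zeta)^{1/\chi}/I\le(4/\zeta)(\vartheta A)^{1/\chi-1}\le\zeta^2 .$$

In the frame $(u,n)$, the gap starts at $(I,0)$. Each of its points has first coordinate in $[\omega/2,I]$ and second coordinate of modulus at most $\zeta^2I=o(A)$.

Let the checkpoint have size $b$ and damping $p_*$. Its output is

$$p_*(o+r_m)-b\,r_m=(p_*\omega-\zeta b',\,-b'),\qquad b'=(1+o(1))b .$$

Since $\zeta b\le A^{1-c}$, the output has frame coordinates $(U,V)$ with $U\in[p_*\omega/2,\,p_*\omega]$ and $V=(1+o(1))b$.

**Step 3: the transfer function.** Let $K=\mathrm{conv}\{0,g_0,\dots,g_m\}$ and

$$\mathcal E(x)=\max_{g\in K}\big\{\langle g,x-o\rangle-\tfrac12\|g\|^2\big\}.$$

This function is nonnegative, convex and 1-smooth. Its gradient is the projection of $x-o$ onto $K$, so $\nabla\mathcal E(o+r_j)=g_j$. It vanishes on the convex set

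$$Z=\{x:\ x^{(1)}\le\omega,\ \ x^{(2)}\le\zeta(\omega-x^{(1)})\}.$$

This set contains two families of points:

- **(Z1)** the points $U'u$ with $|U'|\le\omega/2$;
- **(Z2)** the points $\theta(Uu+V'n)$ with $\theta\in[0,1]$ and $V'\in[\vartheta V/4,2V]$.

The first claim follows from $\sin\phi\le\zeta$. For the second, take $\theta=1$. The first coordinate is at most $\omega-\zeta b'+\zeta^2V\le\omega$, and the second is at most $\zeta^2\omega-V'\cos\phi<0$. Convexity and $0\in Z$ give the other values of $\theta$.

**Step 4: the chain.** Index these objects by the gap $i$. Put $v_1=1/I_1$ and $v_{i+1}=v_iV_i/I_{i+1}$, and define

$$\varphi=\frac14\sum_{i=1}^k\varphi_i,\qquad\varphi_i(z)=v_i^2\,\mathcal E_i\big((z^{(i)}u_i+z^{(i+1)}n_i)/v_i\big).$$

Each coordinate enters at most two terms, so $\varphi$ is $\frac12$-smooth. We check by induction on time that only $\varphi_i$ has a nonzero gradient during gap $i$ and its checkpoint.

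Before gap $i$, coordinate $i+1$ is zero. Coordinate $i$ has modulus at most $v_{i-1}\,o(A)$. This is below $v_i\omega_i/2\ge\vartheta v_{i-1}V_{i-1}/4$, so (Z1) applies.

After checkpoint $i$, divide coordinates $i$ and $i+1$ by the damping accumulated since that checkpoint. The first then equals $v_iU_i$. During gap $i+1$ and after its checkpoint, Step 2 and (3.3) place the second in $[\vartheta/4,\,4/3]\cdot v_iV_i$. From then on both coordinates are only damped. Thus (Z2) applies, and it also applies directly when $i=k$.

This proves the claim and part (b). It also gives $z^{(k+1)}=\prod_iV_i/I_i$, which proves (a) by (3.3).

For (c), an iterate before the last gap has last coordinate zero. An iterate in the last gap has $\|\nabla\varphi_k(z_t)\|\ge v_k$, whereas $\nabla\varphi_k(\theta z)=0$. Since $\varphi_k$ is 1-smooth, $\|z_t-\theta z\|\ge v_k\ge z^{(k+1)}/\kappa$. □

### 3.3 Proof of Lemma 2.2

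**Step 1: choose a scale.** Put $\beta=\nu-\delta/4$ and $\beta_1=\nu-\delta/2$. Take $c_0$ from Sec. 3.1 and $c$ from Lem. 3.2.

Let $n(x)=\#\{t:h_t\ge x\}$. Choose $H$ to maximize $x^{\beta_1}n(x)$, and write $n_*=n(H)$. For every $x>0$,

$$n(x)\le n_*(H/x)^{\beta_1},\qquad\sum_t\min\{1,h_t/x\}=\frac1x\int_0^xn(u)\,du\le5n_*(H/x)^{\beta_1}.\tag{3.4}$$

Since $-\log p_t\le6B^2h_t/\kappa$, this gives

$$-\log P_N\le30B^2n_*(H/\kappa)^{\beta_1}.\tag{3.5}$$

If $H\le\kappa^{\delta/4}$, the first alternative of the lemma follows for large $\kappa$. Assume from now on that $H>\kappa^{\delta/4}$. Define

$$A=H^{1/(1+c/2)},\qquad c'=c\delta/16,\qquad S=HA^{-c'},\qquad n_0=(S/A)^\beta .$$

Note that $A\ge\kappa^{\delta/8}$.

**Step 2: cut the schedule.** Give step $t$ the weight $\min\{1,h_t/A\}$. Declare steps 1 and 2 *separators*, and scan the other steps in order, grouping them into *pieces*. A step becomes a separator if $h_t>A^{1+c}$, or if adding it would raise the weight of the current piece above $n_0-1$.

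By (3.4), the number $Z$ of these further separators satisfies

$$Z\le n_*A^{-c\beta_1/2}+10n_*A^{c\beta_1/2}/n_0\le11\,n_*A^{-c'}.$$

Each step has weight at least $1/(4BA)$, so piece lengths are bounded in terms of $\kappa$.

In one piece, apply Lem. 3.1 as follows. The $b_i$ are the values $\min\{h_t,2S\}$ for the steps with $h_t\ge A$. Each $a_i$ is $A$ plus the sum of the smaller steps in the corresponding position. Then $\sum_ia_i^\beta\le A^\beta\sum_ia_i/A\le S^\beta$.

An optimal checkpoint set therefore has cost and run sums at most $S$. In particular, it contains every step with $h_t\ge2S$. If it is nonempty, Lem. 3.2 applies up to its last checkpoint. The last run has sum at least $A$, so the resulting amplifier has gain

$$z^{(k+1)}\ge\frac AS\,\big(A^{c'}/2\big)^{\#\{t\text{ in the piece}:\ h_t\ge H\}}.\tag{3.6}$$

**Step 3: assemble the blueprint.** Start from $y_0=e_0$ and $w_0=0$, and follow the recursion in (B1). Let $w_t$ equal $\nabla\Phi(y_t)$ plus the following *kicks*, applied for $1\le t<N$.

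- Create one new coordinate with birth time $t$, and give it the kick $-\gamma D_t/2$.
- If step $t+1$ is the separator just before a piece with an amplifier, create the coordinates of that amplifier, also with birth time $t$. Give the first of them the kick $-\gamma D_t/2$. It then takes the value $v=\eta_{t+1}\gamma D_t/2$ at time $t+1$. Add $v^2\varphi(\cdot/v)$, on these coordinates, to $\Phi$.

A coordinate is *settled* at time $t$ if it is coordinate $0$, a coordinate of the first kind born before $t$, or the last coordinate of a finished amplifier. Let $D_t$ be the norm of $y_t$ on the settled coordinates. The definition is not circular, because amplifiers that have not started sit at $0$, where their gradients vanish.

By Lem. 3.2(b), settled coordinates and finished amplifiers are simply multiplied by $p_t$ at each step. Hence $R_t=D_t/P_t$ is nondecreasing, $R_0=1$, and

$$R_{t+1}^2\ge\big(1+\gamma^2/(4B^2)\big)R_t^2\qquad(1\le t<N).\tag{3.7}$$

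**Step 4: verify (B2) and (B3).** Only the separation in (B2) needs an argument. Let $s<t$. Coordinates settled at time $s$ lose at least the fraction $\kappa^{-2}$ of their value by time $t$. So $\|y_s-y_t\|\ge\kappa^{-2}D_s$.

A coordinate settled at time $t$ was, at time $s$, either settled, or zero, or the last coordinate of a running amplifier. In the third case we use Lem. 3.2(c) on the coordinates of that amplifier. Adding squares over disjoint sets of coordinates gives $\|y_s-y_t\|\ge\kappa^{-2}D_t$.

An amplifier runs for a bounded time, and each step multiplies its norm by at most $\kappa$. Therefore

$$|y_t^{(k)}|+|w_t^{(k)}|\le C\,D_{\tau_k}P_t/P_{\tau_k}=C\,D_tR_{\tau_k}/R_t .$$

Together with $p_t\le1-\kappa^{-2}$ and (3.7), this gives the decay bound in (B3). Also $D_t\ge B^{-2}D_{t-1}$, and the other parts of (B3) hold by construction.

**Step 5: the final amplitude.** From its kick to its end, an amplifier multiplies $R_t$ by at least $\gamma/(2B)\ge\kappa^{-5}$ times its gain. These time intervals do not overlap. There are at most $Z+1$ pieces and $Z+2$ separators, and both $S/A$ and $A^{c'}$ are at most $\kappa$. By (3.5) and (3.6),

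$$\log D_N\ge n_*\log(A^{c'}/2)-(8+7Z)\log\kappa-30B^2n_* .$$

Since $Z\le11n_*A^{-c'}$ and $A\ge\kappa^{\delta/8}$, the right side is at least $-8\log\kappa$ for large $\kappa$. □

## 4 PLANTING THE BLUEPRINT IN ONE HARD FUNCTION

We now prove Lem. 2.3. The function cannot depend on where the minimizer lands. We therefore replace each blueprint coordinate by an oscillating function whose value is close to zero at almost every point of $\mathbb R^d$. Near any such point, these functions act as coordinates centered there.

**Why $\log\log(1/\varepsilon)$?** The points where one of these functions is not close to zero form a fraction $e^{-\Omega(d)}$ of space. We can thus use $e^{\Omega(d)}$ of them before a random minimizer is likely to be exceptional. For fixed $\kappa$, a run to accuracy $\varepsilon$ needs only $O(\log(1/\varepsilon))$ of them.

Implicit constants in this section depend on $\kappa$ and $C$, but not on $N$ or $d$.

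### 4.1 Interpolation with Slack

Put $r=(1-\mu)/2$ and $\bar\lambda=(1+\mu)/2$. For two triples $(x,g,f)$ and $(x',g',f')$, define

$$\mathcal S=f'-f-\tfrac12\langle g+g',x'-x\rangle+\frac r4\|x'-x\|^2-\frac1{4r}\|g'-g-\bar\lambda(x'-x)\|^2 .$$

A family of triples consists of points, gradients and values of a function in $\mathcal F_{\mu,1}$ exactly when $\mathcal S\ge0$ for all ordered pairs (Taylor et al., 2017).

This criterion also holds for infinite families. Indeed, set

$$v=g-\mu x,\qquad z=x-\frac{v}{2r},\qquad h=f-\frac\mu2\|x\|^2-\frac{\|v\|^2}{4r}.$$

Then $\mathcal S=h'-h-\langle v,z'-z\rangle$. Take the supremum of the affine functions $h+\langle v,\cdot-z\rangle$, form its $2r$-smooth Moreau envelope, and add $\frac\mu2\|\cdot\|^2$.

The derivative of $\mathcal S$ in $r$ is at least $\|x'-x\|^2/4$. So triples taken from a function with curvature in $[\mu+\kappa^{-2},1-\kappa^{-2}]$ satisfy

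$$\mathcal S\ge\tfrac14\kappa^{-2}\|x'-x\|^2.\tag{4.1}$$

### 4.2 One Trajectory for Each Typical Minimizer

Give $\mathbb R^d$ the inner product $\langle x,x'\rangle=\frac1d\sum_ix_ix_i'$, which is isometric to the usual one. Fix a large $\Lambda$. For $k\neq0$, choose a power of two $\ell_k\in[\Lambda D_{\tau_k},2\Lambda D_{\tau_k}]$.

Draw independent uniform signs $\varsigma_{ki}$ and independent shifts $u_i$, uniform on $[0,2\pi\max_k\ell_k]$. For $a\in\mathbb R^d$ and $k\neq0$, define

$$m_k(a)=\frac{\sqrt2\,\ell_k}d\sum_i\varsigma_{ki}\sin\frac{a_i+u_i}{\ell_k},\qquad\psi_k(a)=\nabla m_k(a)=\Big(\sqrt2\,\varsigma_{ki}\cos\frac{a_i+u_i}{\ell_k}\Big)_i .$$

For $k=0$, put $\psi_0=(\varsigma_{0i})_i$, $m_0(a)=\langle\psi_0,a\rangle$ and $\ell_0=\infty$. Write $\Psi(a)z=\sum_kz^{(k)}\psi_k(a)$. By (B3), each $z\in\{y_t,w_t\}$ satisfies

$$\|z\|_1=O(D_t),\qquad\sum_k|z^{(k)}|/\ell_k=O(1/\Lambda).\tag{4.2}$$

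For a prospective minimizer $a$, we prescribe the triples

$$\begin{aligned}
x_t(a)&=(1-P_t)a+\Psi(a)y_t,\\
g_t(a)&=\lambda x_t(a)+\Psi(a)w_t,\\
f_t(a)&=\tfrac\lambda2\|x_t(a)\|^2+\Phi(y_t)+U_t(a).
\end{aligned}\tag{4.3}$$

We also use an index $t=\star$, for which $P_t,D_t,y_t,w_t,U_t$ are all zero. Its triple has gradient $\lambda a$ at the point $a$.

To define $U_t$, note that the $i$th coordinates of $x_t(a)$ and $\Psi(a)w_t$ are functions $X_{ti}$ and $W_{ti}$ of $a_i$ alone. The product $W_{ti}X_{ti}'$ is a sum of cosines and of products of a cosine with a sine, so it has mean zero. Let $U_{ti}$ be its mean-zero periodic antiderivative, and put $U_t(a)=\frac1d\sum_iU_{ti}(a_i)$.

Any two wavelengths are equal or differ by a factor of at least two. The mean-zero antiderivative of $2\cos(x/\ell_k)\sin(x/\ell_l)/\ell_l$ is therefore bounded by 3. Since $w_t$ involves only recently born coordinates,

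$$|U_{ti}|\le\sqrt2\sum_{k\ne0}|w_t^{(k)}|\ell_k+3\|w_t\|_1\|y_t\|_1=O(\Lambda D_t^2).$$

Fix a small $\zeta>0$. Call $a$ **typical** if $\|a\|\le\kappa$ and, for all $k,l,t$,

$$\begin{aligned}
|\langle\psi_k(a),\psi_l(a)\rangle-\mathbf 1_{k=l}|&\le\zeta,&\qquad|\langle\psi_k(a),a\rangle|&\le\zeta,\\
|m_k(a)|&\le\zeta D_{\tau_k},&|U_t(a)|&\le\zeta D_t^2 .
\end{aligned}\tag{4.4}$$

For fixed $a$, each of these $O(N^2)$ quantities is an average of $d$ independent mean-zero terms. By Hoeffding's inequality, a fixed $a$ with $\|a\|\le\kappa$ is atypical with probability $O(N^2e^{-c_1d})$, where $c_1>0$ depends only on $\kappa,C,\Lambda,\zeta$.

Let $d\ge C'\log N$ with $C'$ large. By Fubini's theorem and Markov's inequality, we can fix the signs and shifts so that $0$ is typical and $\xi/\lambda$ is typical with probability at least $1-1/N$.

### 4.3 All Trajectories Belong to One Function

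We show that $\mathcal S\ge0$ for any two triples (4.3), indexed by $(t,a)$ and $(s,a')$ with $a,a'$ typical.

**Equal times.** For $t=0$ there is only one triple. For $t=\star$ all triples come from $\frac\lambda2\|\cdot\|^2$.

Otherwise, (4.2) gives $X_{ti}'\ge\kappa^{-2}-O(1/\Lambda)$ and $W_{ti}'=O(1/\Lambda)$. All triples at time $t$ then come from the function

$$x\mapsto\tfrac\lambda2\|x\|^2+\Phi(y_t)+\frac1d\sum_iU_{ti}\big(X_{ti}^{-1}(x_i)\big).$$

Its Hessian is diagonal with entries $\lambda+W_{ti}'/X_{ti}'$. These lie in $[\mu,1]$ for large $\Lambda$.

**Distinct times: a model pair.** Name the two times so that $s\ne0$. The argument covers both orders of the pair. Put

$$D=\max\{D_s,D_t\},\qquad\Delta=a'-a,\qquad\tilde\Delta=(1-P_s)\Delta+(P_t-P_s)a .$$

Since $1-P_s\ge\kappa^{-2}$ and $|P_t-P_s|\le D$, we have

$$\|\Delta\|=O(\|\tilde\Delta\|+D).\tag{4.5}$$

On $\mathbb R^d\oplus\mathbb R^{\mathcal K}$, consider the function $\frac\lambda2\|\cdot\|^2+\Phi(y)$ at the points $((1-P_t)a,\,y_t)$ and $((1-P_s)a',\,y_s)$. Their difference is $\Delta^\circ=(\tilde\Delta,\,y_s-y_t)$. The curvature lies in $[\lambda,\lambda+\frac12]$, so (4.1) applies.

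Now replace $\nabla\Phi(y_t)$ and $\nabla\Phi(y_s)$ by $w_t$ and $w_s$. This changes $\mathcal S$ by at most $2\gamma D\|\Delta^\circ\|+\gamma^2D^2/r$. By (B2), $\gamma D\le\kappa^{-2}\|\Delta^\circ\|/24$. The resulting *model pair* therefore has slack

$$\mathcal S^\circ\ge\tfrac18\kappa^{-2}\|\Delta^\circ\|^2\ge\tfrac18\kappa^{-6}\big(\|\tilde\Delta\|^2+D^2\big).\tag{4.6}$$

**Distinct times: comparison with the model.** Call an error *negligible* if it can be made an arbitrarily small multiple of $\|\tilde\Delta\|^2+D^2$ by taking $\Lambda$ and an integer $J$ large, and then $\zeta$ small. These choices will not depend on $N$ or $d$.

In the first three terms of $\mathcal S$, the quadratic $\frac\lambda2\|\cdot\|^2$ cancels. Up to the sign determined by the order of the pair, the function values contribute $\Phi(y_s)-\Phi(y_t)+U_s(a')-U_t(a)$. The $U$ terms are negligible by (4.4). The rest of $\mathcal S$ is a fixed quadratic form in the three vectors

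$$\tilde\Delta+\Psi(a')y_s-\Psi(a)y_t,\qquad\Psi(a)w_t,\qquad\Psi(a')w_s .$$

The model has the same $\Phi$ terms and the same form in $\Delta^\circ$, $(0,w_t)$ and $(0,w_s)$. It remains to compare inner products. Let $z,z'\in\{y_t,w_t,y_s,w_s\}$.

1. By (4.2), $\|\Psi(a')z-\Psi(a)z\|=O(\|\Delta\|/\Lambda)$. In view of (4.5), we may replace $\Psi(a')$ by $\Psi(a)$.

2. By (4.4), $\langle\Psi(a)z,\Psi(a)z'\rangle=\langle z,z'\rangle+O(\zeta D^2)$ and $(P_t-P_s)\langle\Psi(a)z,a\rangle=O(\zeta D^2)$.

3. The term $\langle\Psi(a)z,\Delta\rangle$ is also negligible. Because both $a$ and $a'$ are typical, Taylor's formula for $m_k$ gives
$$|\langle\psi_k(a),\Delta\rangle|\le2\zeta D_{\tau_k}+\|\Delta\|^2/\ell_k .$$
Coordinates of $z$ born at most $J$ steps earlier thus contribute $O(\zeta C^JD^2+\|\Delta\|^2/\Lambda)$. By (B3) and Cauchy–Schwarz, the older coordinates contribute $O(e^{-J/C}D\|\Delta\|)$.

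Hence $\mathcal S-\mathcal S^\circ$ is negligible. We fix $\Lambda$, $J$ and $\zeta$ so that (4.6) gives $\mathcal S\ge0$.

### 4.4 Proof of Lemma 2.3

By Secs. 4.1 and 4.3, one function $f\in\mathcal F_{\mu,1}(\mathbb R^d)$ interpolates (4.3) for all typical $a$. It is minimized at $0$, since $0$ is typical. Take $x_0=\psi_0$, which is a unit vector and equals $x_0(a)$ for every $a$.

Suppose that $a=\xi/\lambda$ is typical. Then $\nabla f(a)=\xi$, so $x_\xi^\star=a$. By (B1),

$$x_{t-1}(a)-\eta_t\big(g_{t-1}(a)-\lambda a\big)=x_t(a).$$

Thus GD follows the prescribed points exactly. For small $\zeta$, (4.4) and (B2) give

$$\|x_N-a\|^2=\|y_N\|^2+P_N^2\|a\|^2+O(\zeta D_N^2)\ge D_N^2/2 .\qquad\square$$

## 5 CONCLUSION

For regular deterministic schedules, fixed large $\kappa$ and $\varepsilon\to0$, a random linear perturbation reduces the complexity of GD to nearly that of quadratics when $d\ll\log\log(1/\varepsilon)$. It leaves the Silver exponent intact when $d\gg\log\log(1/\varepsilon)$. In the second regime, the separation between GD and momentum methods does not depend on the exact position of the minimizer.

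The results have three limitations. Thm. 1.1 does not cover arbitrarily small steps or steps near or beyond $1/\mu$, because the blueprint needs separated iterates and positive damping. It loses a factor $\kappa^\delta$ against the sharp unperturbed bound. Finally, the two constants in the threshold depend on $\kappa$ and are far apart. Removing the first two limitations, and finding the dependence of the threshold on $\kappa$, remain open.

## AI USE STATEMENT

An AI system produced the proofs and the text. The proofs have not been formally verified.

## A COUNTING BAD SCALES

*Proof of Lem. 2.4.* Translate so that $x_0^\star=0$. Put $R=\kappa\sigma$, and write $\mathbb B_s$ for the centered ball of radius $s$. Strong convexity gives $x_\xi^\star\in\mathbb B_R$. Since $\nabla f$ is 1-Lipschitz and $\nabla f(x_\xi^\star)=\xi$, every Borel set $E$ satisfies

$$\Pr[x_\xi^\star\in E]\le\mathrm{vol}(E)/\mathrm{vol}(\mathbb B_\sigma).\tag{A.1}$$

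Multiply $\nabla f$ by a $(1/R)$-Lipschitz cutoff that equals 1 on $\mathbb B_{2R}$ and 0 outside $\mathbb B_{3R}$. The product $G$ is 4-Lipschitz, so

$$\int\|DG\|_F^2\le16d\,\mathrm{vol}(\mathbb B_{3R}).$$

Let $H_r(x)$ be the average of $DG$ over $x+\mathbb B_r$. For $x\in\mathbb B_R$ and $r\le R$, it is symmetric with spectrum in $[\mu,1]$. For $\|v\|\le1$, define

$$e_{r,v}(x)=\frac{G(x+rv)-G(x)}r-H_r(x)v .$$

Let $\hat k$ be the Fourier transform of the uniform distribution on the unit ball. It satisfies $|\hat k(\omega)-1|\le\|\omega\|$ and, by the divergence theorem, $|\hat k(\omega)|\le d/\|\omega\|$. The map $G\mapsto e_{r,v}$ is a Fourier multiplier, and its modulus satisfies

$$\Big|\frac{e^{ir\langle v,\omega\rangle}-1}r-i\langle v,\omega\rangle\hat k(r\omega)\Big|\le3d\,\|\omega\|\min\Big\{r\|\omega\|,\frac1{r\|\omega\|}\Big\}.$$

The squares of this minimum sum to less than 3 over the dyadic radii $r_j$. Plancherel's theorem therefore gives

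$$\sum_j\int\|e_{r_j,v}\|^2\le27d^2\int\|DG\|_F^2\le432\,d^3\,\mathrm{vol}(\mathbb B_{3R}).$$

Take a $(\theta/4)$-net of the unit ball with at most $(9/\theta)^d$ points. For $x\in\mathbb B_R$, the map $v\mapsto e_{r_j,v}(x)$ is 2-Lipschitz on the unit ball. If $j$ is bad at $x$, some net point $v$ thus has $\|e_{r_j,v}(x)\|>\theta/2$. Consequently,

$$\int_{\mathbb B_R}\#\{j\text{ bad at }x\}\,dx\le(9/\theta)^d\cdot4\theta^{-2}\cdot432\,d^3\,\mathrm{vol}(\mathbb B_{3R}).$$

The claim follows from (A.1) and $\mathrm{vol}(\mathbb B_{3R})/\mathrm{vol}(\mathbb B_\sigma)=(3\kappa)^d$. □
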